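# On the Conditional Bias of Nonlinear Statistics in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin, Rinaldo and Ramdas (2020) showed that a monotonicity property of a bandit experiment determines the sign of the conditional bias of averages of monotone functions of the rewards. They left open what happens for nonlinear statistics, in particular for sample quantiles and the sample variance. We give a necessary and sufficient condition for an arbitrary symmetric estimator to obey their sign rule. We also weaken their monotonicity hypothesis to one that is necessary for the resulting class of estimators.

For every sample quantile and every reward distribution, we show that the conditional expectation in an increasing experiment is at least the smallest expectation at a fixed sample size. Hence the sample median obeys the sign rule for all integrable symmetric arms, although trimmed means do not. For the sample variance, we identify exactly the distributions under which the rule holds. They all have an infinite moment of order $1+\sqrt2$, and this exponent is sharp.

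## 1. Introduction

Data from a multi-armed bandit (MAB) experiment are often summarized as if they were an ordinary sample. However, the number of rewards drawn from an arm depends on the values of those rewards. The summary may also be reported only after a particular outcome, such as the arm being declared the best. Both effects create bias, and an analyst would like to know at least its direction.

For sample means, much is known. Starr and Woodroofe (1968) proved that stopping at an upper boundary gives a positive bias, and Nie et al. (2018) gave conditions under which adaptive sampling gives a negative one. Shin et al. (2019a) unified these results through a monotonicity property. Denrell (2024) studied the sign, and the probability of underestimation, in two-period models. The size of the bias was bounded by Shin et al. (2019b), and Wang et al. (2026) computed its leading term for stable index algorithms. For nonlinear statistics, de la Peña and Lai (1997) obtained asymptotic expansions of the means of randomly stopped U-statistics.

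The closest work, and the most general finite-sample sign theorem that we know of, is Theorem 2 of Shin et al. (2020). Let $N$ be the number of draws from an arm and let $C$ be a conditioning event. If $\mathbb 1(C)/N$ is increasing (decreasing) in the rewards of that arm, then the average of any nondecreasing function of these rewards is biased upward (downward) given $C$.

That theorem concerns the expectation of the empirical distribution function, which determines neither the expected sample median nor the expected sample variance. Its authors posed both cases as an open problem and explored them by simulation.

Suppose, for example, that a company tests a product sequentially and launches it if the average revenue crosses a boundary. Given a launch, the mean revenue is overestimated. Would a robust summary err in the same direction? For symmetric revenues, we prove that the median does. The same question for trimmed means and for the variance cannot be settled by monotonicity alone.

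Our contributions are the following.

- Theorem 2 characterizes all symmetric estimators that obey the sign rule, and all experiments in which the rule holds for those estimators. For linear statistics, Corollary 3 strengthens the stochastic ordering of Shin et al. (2020) to a likelihood ratio ordering, under a strictly weaker hypothesis.
- Theorem 4 gives sharp bounds for all sample quantiles, under any interpolation convention and any reward distribution. It proves the signs that Shin et al. (2020) observed for the median in simulation.
- Theorem 7 determines exactly when the sample variance obeys the sign rule, and exactly when the plug-in variance is biased downward in every decreasing experiment.

Section 2 sets up the model and Section 3 states the results. Section 4 applies them to sequential testing and best-arm identification, and Section 5 lists what remains open. All proofs are in the Appendix.

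## 2. The Stochastic Multi-Armed Bandit Model

We use the framework of Shin et al. (2019a, 2020).

### 2.1. Sampling, Stopping and Conditioning

There are $K$ arms with distributions $P_1,\dots,P_K$ on $\mathbb R$. In each round, the algorithm uses the past and some external randomness to select an arm, and it receives a fresh reward from that arm. It halts at a stopping time $\mathcal T$ and may then choose an arm $\kappa$. A *conditioning event* $C$ is an event of positive probability that is determined by the history of the run, including its external randomness. The choice $C=\Omega$ gives the marginal bias.

Fix an arm $k$. Write $P=P_k$, let $X$ denote a generic draw from $P$, and let $N$ be the total number of draws from arm $k$. We call the pair $(N,C)$ a *design*. Statements about all designs refer to all experiments in which the arm under study has law $P$, including one-armed experiments.

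We assume that $1\le N<\infty$ on $C$. Shin et al. (2020) allow $N=\infty$, in which case their estimators equal their targets and contribute no bias. That case is covered by replacing $C$ with $C\cap\{N<\infty\}$.

### 2.2. The Tabular Model

Imagine that all rewards are drawn in advance. Let $X_1,X_2,\dots$ be the i.i.d. rewards of arm $k$, so that $X_1,\dots,X_N$ are the observed ones. Let $W$ collect the rewards of all other arms and the external randomness. Then $W$ is independent of $(X_i)$, and the run is a function of $(X_i)$ and $W$.

Define
$$B_n:=C\cap\{N\le n\}.$$
Suppose that two tables differ only in $X_{n+1},X_{n+2},\dots$, and that one of the two runs draws arm $k$ at most $n$ times. By induction over the rounds, the two histories coincide. Therefore
$$\mathbb 1(B_n)=\beta_n(X_1,\dots,X_n,W)$$
for a measurable function $\beta_n$.

An *estimator* is a sequence $\hat\theta=(\hat\theta_n)_{n\ge n_0}$, where $\hat\theta_n$ is an integrable symmetric Borel function of $X_1,\dots,X_n$. We evaluate it only in designs with $N\ge n_0$ on $C$.

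Inequalities for $\mathbb E[\hat\theta_N\mid C]$ are asserted whenever this expectation exists in $[-\infty,\infty]$. It always exists if $N$ is bounded or if $\hat\theta$ is nonnegative.

## 3. Monotonicity and Signs of Biases

Let $\mathcal G_n$ be the set of bounded Borel functions on $\mathbb R^n$ that are nondecreasing in each coordinate. Inside an expectation, a function on $\mathbb R^n$ is evaluated at $(X_1,\dots,X_n)$. Set
$$q_n(x):=\frac1{n!}\sum_{\pi}\mathbb E\,\beta_n(x_{\pi(1)},\dots,x_{\pi(n)},W),\tag{1}$$
where $\pi$ ranges over the permutations of $\{1,\dots,n\}$. Thus $q_n$ is the probability of $B_n$ given the unordered first $n$ rewards.

**Definition 1.** A design is *increasing* if, for every $n$, the function $q_n$ agrees $P^n$-almost everywhere with a member of $\mathcal G_n$. It is *decreasing* if the same is true of $-q_n$.

**Definition 2.** An estimator $\hat\theta$ *obeys the sign rule* with target $\theta$ if $\mathbb E[\hat\theta_N\mid C]\ge\theta$ in every increasing design and $\mathbb E[\hat\theta_N\mid C]\le\theta$ in every decreasing design.

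A fixed sample size with $C=\Omega$ is both increasing and decreasing. The sign rule therefore forces $\mathbb E\hat\theta_n=\theta$ for all $n$.

### 3.1. The Known Result for Monotone Averages

Write $\hat E_nf=n^{-1}\sum_{i\le n}f(X_i)$ and $Pf=\int f\,dP$.

**Proposition 1** (Theorem 2 in Shin et al. (2020)). *Suppose that $\mathbb 1(C)/N$ is nondecreasing in each $X_i$ when the rest of the table is held fixed. Then $\mathbb E[\hat E_Nf\mid C]\ge Pf$ for every nondecreasing $f$ with $P|f|<\infty$ and $\mathbb E[\hat E_N|f|\mid C]<\infty$. If $\mathbb 1(C)/N$ is nonincreasing instead, the inequality is reversed.*

Since $B_n=\{\mathbb 1(C)/N\ge1/n\}$, this pathwise hypothesis makes each $\beta_n$ monotone in the rewards. It therefore implies the corresponding property in Definition 1.

The converse fails. Take one Gaussian arm, let $N=\inf\{n\ge2:X_n>X_1\}$, and let $C$ be the event that the sample mean $\hat\mu_N$ is positive. When $X_2>0$, increasing $X_1$ first raises $\mathbb 1(C)/N$ from $0$ to $1/2$ and then lowers it. However, at points with distinct coordinates,
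$$q_n(x)=\sum_{j=2}^n\frac{1}{j(j-1)}\binom nj^{-1}\#\Big\{J\subset\{1,\dots,n\}:|J|=j,\ \sum_{i\in J}x_i>0\Big\}.$$
This is nondecreasing, so the design is increasing.

### 3.2. The Sign of the Conditional Bias of a General Estimator

Our first theorem is an exact form of Proposition 1.

**Theorem 2.**

*(a) Let $\mathbb E\hat\theta_n=\theta$ for all $n\ge n_0$. Then $\hat\theta$ obeys the sign rule if and only if, for all $n\ge n_0$ and $g\in\mathcal G_n$,*
$$\mathbb E\big[g\,(\hat\theta_n-\theta)\big]\ge0\tag{2}$$
*and*
$$\mathbb E\big[g\,(\hat\theta_n-\hat\theta_{n+1})\big]\ge0.\tag{3}$$
*If $\hat\theta_n\to\theta$ in $L^1$, the inequalities (3) imply the inequalities (2). If (2) or (3) fails, the rule already fails in a one-armed experiment that satisfies the pathwise hypothesis of Proposition 1 and has $N\in\{n,n+1\}$.*

*(b) A design is increasing if and only if $\mathbb E[\hat\theta_N\mid C]\ge\theta$ for every estimator that satisfies (2) and (3). It is decreasing if and only if the reverse inequality holds for every such estimator.*

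Condition (2) accounts for selection at a fixed sample size, and condition (3) accounts for the decision to draw once more. By part (a), the class of estimators cannot be enlarged, even under the pathwise hypothesis. By part (b), the class of designs cannot be enlarged without losing some of these estimators.

The theorem also gives more for linear statistics. Let $\bar P(A):=\mathbb E[\hat E_N\mathbb 1_A\mid C]$ be the expected empirical distribution.

**Corollary 3.** *In an increasing (decreasing) design, $\bar P$ has a nondecreasing (nonincreasing) density with respect to $P$.*

*Consequently, let $P|f|<\infty$, and suppose there is an upper set $J\subset\mathbb R$ such that, $P$-almost surely, $f\ge Pf$ on $J$ and $f\le Pf$ off $J$. Then $\mathbb E[\hat E_Nf\mid C]$ exists in every increasing or decreasing design, and $(\hat E_nf)$ obeys the sign rule.*

Every integrable nondecreasing $f$ has this single-crossing property. We thus recover Proposition 1 without its integrability assumption on $\hat E_N|f|$. Some nonmonotone functions also qualify, and we use one in Theorem 7(c).

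### 3.3. The Sign of the Conditional Bias of Sample Quantiles

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics, and let $f$ be nondecreasing. For a real rank $r\in[1,n]$ with fractional part $a$, define
$$L_{n,r}:=(1-a)f(X_{\lfloor r\rfloor:n})+a\,f(X_{\lceil r\rceil:n}).$$
When $f$ is the identity, suitable ranks $r_n$ give all the sample quantiles listed by Hyndman and Fan (1996). These are usually biased even at a fixed sample size, and the next theorem takes that bias into account.

**Theorem 4.** *Let $P$ be any distribution, and suppose that $N$ takes values in a set $\mathcal N$ on $C$. For $n\in\mathcal N$, let $r_n\in[1,n]$ be arbitrary ranks such that $f(X_{\lfloor r_n\rfloor:n})$ and $f(X_{\lceil r_n\rceil:n})$ are integrable. If the design is increasing, then*
$$\mathbb E[L_{N,r_N}\mid C]\ \ge\ \inf_{n\in\mathcal N}\mathbb E L_{n,r_n}.\tag{4}$$
*If the design is decreasing, then*
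$$\mathbb E[L_{N,r_N}\mid C]\ \le\ \sup_{n\in\mathcal N}\mathbb E L_{n,r_n}.\tag{5}$$

Both bounds are sharp, because fixed sample sizes are admissible designs. In particular, a sample quantile obeys the sign rule if and only if it is unbiased at every fixed sample size.

**Corollary 5.** *Suppose that $P$ has a finite mean.*

*(a) If $P$ is symmetric about $\mu$, the sample median obeys the sign rule with target $\mu$.*

*(b) Let $f$ be the identity, let $Q$ be the quantile function of $P$, and suppose that $r_n=p(n+1)\in[1,n]$ for $n\in\mathcal N$. If $Q$ is convex, as for exponential and Pareto arms, then $\mathbb E[L_{N,r_N}\mid C]\ge Q(p)$ in every increasing design. If $Q$ is concave, the reverse inequality holds in every decreasing design.*

One might expect the sign rule to hold for every unbiased estimator that is nondecreasing in the data. This is false. The $\tau$-trimmed mean discards the $\lfloor\tau n\rfloor$ smallest and the $\lfloor\tau n\rfloor$ largest observations and averages the rest.

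**Proposition 6.** *For every $\tau\in(0,1/2)$ and every $n_0$, there are a symmetric law on $\{-1,0,1\}$ and an increasing design with $N\ge n_0$ and $C=\Omega$ in which the $\tau$-trimmed mean has strictly negative bias.*

So, in the family of trimmed means, only the two endpoints, the mean and the median, obey the sign rule for all integrable symmetric arms.

### 3.4. The Sign of the Conditional Bias of the Sample Variance

Suppose that $P$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$. The sample variance (for $n\ge2$) and the plug-in variance are
$$\hat\sigma^2_n:=\frac1{n-1}\sum_{i\le n}(X_i-\hat\mu_n)^2,\qquad \hat v_n:=\frac1n\sum_{i\le n}(X_i-\hat\mu_n)^2 .$$
For $y$ with $\mathbb P(X>y)>0$, set
$$\Delta(y):=\operatorname{Var}(X\mid X>y)-\sigma^2-\big(\mathbb E[X\mid X>y]-\mu\big)^2 .$$

**Theorem 7.**

*(a) For any $n_0\ge2$, the estimator $(\hat\sigma_n^2)_{n\ge n_0}$ obeys the sign rule if and only if*
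$$\Delta(y)\ge0\quad\text{whenever }\mathbb P(X>y)>0.\tag{6}$$

*(b) Condition (6) implies $\mathbb E\big[(X-\mu)_+^{1+\sqrt2}\big]=\infty$. A Pareto law with tail index $\alpha>2$ satisfies (6) if and only if $\alpha\le1+\sqrt2$.*

*If $\mathbb E|X|^{1+\sqrt2}<\infty$, then for each $n\ge2$ there are two increasing designs with $C=\Omega$ and $N\in\{n,n+1\}$ in which $\hat\sigma^2_N$ has strictly negative and strictly positive bias, respectively.*

*(c) We have $\mathbb E[\hat v_N\mid C]\le\sigma^2$ in every decreasing design if and only if $X\ge\mu-\sigma$ almost surely. In that case, every decreasing design satisfies the stronger bound*
$$\mathbb E[\hat v_N\mid C]+\mathbb E[(\hat\mu_N-\mu)^2\mid C]\le\sigma^2,\tag{7}$$
*and every increasing design satisfies the reverse of (7).*

The Pareto law of index $1+\sqrt2$ has finite moments of every smaller order, so the exponent in (b) cannot be lowered.

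The condition in (c) holds for all nonnegative rewards with $\sigma\ge\mu$. Examples are exponential rewards and Bernoulli rewards with success probability at most $1/2$.

## 4. Applications

### 4.1. The Median and the Variance after a Stopped Sequential Test

Consider one arm, a boundary $(c_t)$ and a horizon $M$. Let $\mathcal T_c=\inf\{t:\hat\mu_t\ge c_t\}$ and $N=\min(\mathcal T_c,M)$. Raising a reward can only bring the crossing forward. Hence the designs with $C=\Omega$ and $C=\{\mathcal T_c\le M\}$ are increasing, and the design with $C=\{\mathcal T_c>M\}$ is decreasing.

Let $\hat m_n$ be the sample median, and let $P$ be integrable and symmetric about $\mu$. When the conditioning events have positive probability, Corollary 5 gives
$$\mathbb E\hat m_N\ge\mu,\qquad \mathbb E[\hat m_N\mid\mathcal T_c\le M]\ge\mu,\qquad \mathbb E[\hat m_N\mid\mathcal T_c>M]\le\mu .$$
Shin et al. (2020, Appendix B.3) observed these three signs numerically, for a Gaussian arm and one boundary.

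The signs they observed for the variance do not follow from monotonicity. Take a standard normal arm, draw $n\ge2$ rewards, and then either stop or draw once more. Here $\Delta(0)=-4/\pi$. Formula (13) in the Appendix, together with symmetry, gives
$$\mathbb E\hat\sigma_N^2-1=\begin{cases}-\dfrac{4}{\pi(n+1)2^n}&\text{if we stop when all $n$ rewards are positive,}\\[3mm]+\dfrac{4}{\pi(n+1)2^n}&\text{if we stop when at least one is positive.}\end{cases}$$
Both rules stop sooner when the rewards are larger.

### 4.2. Best-Arm Identification: lil'UCB and Sequential Halving

Consider lil'UCB (Jamieson et al., 2014), assumed to stop almost surely, or sequential halving (Karnin et al., 2013). For both algorithms, $\mathbb 1(\kappa=k)/N$ is nondecreasing and $\mathbb 1(\kappa\ne k)/N$ is nonincreasing in each reward of arm $k$. These facts are proved in Shin et al. (2019a, Corollary 8) and Shin et al. (2020, Appendices A.2 and A.3). Corollary 5 and Theorem 7 then give the following.

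**Corollary 8.** *For either algorithm, and for conditioning events of positive probability:*

*(a) If $P$ is integrable and symmetric about $\mu$, then*
$$\mathbb E[\hat m_N\mid\kappa\ne k]\le\mu\le\mathbb E[\hat m_N\mid\kappa=k].$$

*(b) If $P$ satisfies (6) and $N\ge2$, then*
$$\mathbb E[\hat\sigma^2_N\mid\kappa\ne k]\le\sigma^2\le\mathbb E[\hat\sigma^2_N\mid\kappa=k].$$

*(c) If the rewards are nonnegative and $\mu\le\sigma<\infty$, then $\mathbb E[\hat v_N\mid\kappa\ne k]\le\sigma^2$.*

For instance, with click probabilities at most $1/2$, a discarded arm looks on average both worse and less variable than it is.

## 5. Summary

We have determined which symmetric estimators obey the sign rule of Shin et al. (2020), and in which designs. Sample quantiles obey it up to their fixed-sample bias. Trimmed means can violate it. The sample variance obeys it exactly for the heavy-tailed laws that satisfy (6).

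Two questions remain open.

- For other estimators, such as Huber's estimator and the Hodges–Lehmann estimator, Theorem 2 reduces the problem to inequalities at sample sizes $n$ and $n+1$. We have not determined the distributions under which these hold.
- When (6) fails, the bias of the sample variance may still have a definite sign under a particular algorithm. By Theorem 7, a proof for light-tailed arms must use more than monotonicity.

---

# Supplementary Material

## A. Proofs

We use Harris's inequality (Harris, 1960; Esary et al., 1967): if $g\in\mathcal G_n$ and $h$ is integrable and coordinatewise nondecreasing, then $\operatorname{Cov}(g,h)\ge0$ under $P^n$. Summation by parts at a stopping time, projection onto a convex cone and single-crossing comparisons are also classical devices.

### A.1. Proof of Theorem 2

We first show that, for every design, every estimator and every $M\ge n_0$,
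$$\mathbb E\big[(\hat\theta_N-\theta)\mathbb 1(B_M)\big]=\sum_{n=n_0}^{M-1}\mathbb E\big[q_n(\hat\theta_n-\hat\theta_{n+1})\big]+\mathbb E\big[q_M(\hat\theta_M-\theta)\big].\tag{8}$$
On $B_M$, the difference $\hat\theta_N-\theta$ telescopes, so
$$(\hat\theta_N-\theta)\mathbb 1(B_M)=\sum_{n=n_0}^{M-1}(\hat\theta_n-\hat\theta_{n+1})\mathbb 1(B_n)+(\hat\theta_M-\theta)\mathbb 1(B_M).$$
The factor multiplying $\mathbb 1(B_n)$ depends only on the $X_i$ and is invariant under permutations of $X_1,\dots,X_n$. Inside the expectation, we may therefore average $\beta_n$ over $W$ and over these permutations. This replaces $\mathbb 1(B_n)$ by $q_n$ and proves (8).

**Part (a), sufficiency.** Assume (2) and (3). In an increasing design, every term on the right of (8) is nonnegative. Since $B_M\uparrow C$, monotone convergence gives
$$\mathbb E[(\hat\theta_N-\theta)_+\mathbb 1(C)]\ge\mathbb E[(\hat\theta_N-\theta)_-\mathbb 1(C)].$$
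This is the claim whenever the expectation exists. For a decreasing design, apply (2) and (3) to $-q_n$.

**Part (a), necessity.** Let $A\subset\mathbb R^n$ be a Borel upper set of positive probability. Consider two one-armed experiments.

- Take $N=n$ and $C=\{(X_1,\dots,X_n)\in A\}$. The bias is $\mathbb E[\mathbb 1_A(\hat\theta_n-\theta)]/P^n(A)$.
- Take $C=\Omega$, with $N=n$ if $(X_1,\dots,X_n)\in A$ and $N=n+1$ otherwise. The bias is
$$\mathbb E\hat\theta_N-\theta=\mathbb E[\mathbb 1_A(\hat\theta_n-\hat\theta_{n+1})].\tag{9}$$

In both experiments, $\mathbb 1(C)/N$ is nondecreasing in the rewards. If all these biases are nonnegative, then (2) and (3) hold for indicators of upper sets. They extend to $\mathcal G_n$ because
$$g=\inf g+\int_{\inf g}^{\sup g}\mathbb 1(g>t)\,dt,$$
and both $\hat\theta_n-\theta$ and $\hat\theta_n-\hat\theta_{n+1}$ have mean zero.

Finally, a function in $\mathcal G_n$ can be viewed as a member of $\mathcal G_j$ for each $j\ge n$. Summing (3) gives $\mathbb E[g(\hat\theta_n-\hat\theta_M)]\ge0$. If $\hat\theta_M\to\theta$ in $L^1$, this yields (2).

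**Part (b).** One direction is part (a). For the other, suppose that some $q_n$ has no nondecreasing version. Then $n\ge n_0$, since $q_n=0$ almost everywhere for smaller $n$.

Let $\mathcal K$ be the closure of the convex cone $\mathcal G_n$ in $L^2(P^n)$. We have $q_n\notin\mathcal K$. Otherwise, some sequence in $\mathcal G_n$ would converge to $q_n$ almost everywhere, and its upper limit, truncated to $[0,1]$, would be a nondecreasing version.

Let $q^*$ be the projection of $q_n$ onto $\mathcal K$, and put $D=q^*-q_n\ne0$. Projection onto a closed convex cone gives $\mathbb E[Dg]\ge0$ for all $g\in\mathcal K$, and $\mathbb E[Dq^*]=0$. Hence
$$\mathbb E[Dq_n]=-\mathbb ED^2<0.$$
Also $\mathbb ED=0$, because $\pm1\in\mathcal K$. Both $\mathcal K$ and $q_n$ are invariant under permutations of the coordinates, so uniqueness of the projection lets us take $D$ symmetric.

Define $\hat\theta_j=\mathbb E[D\mid X_1,\dots,X_j]$ for $n_0\le j\le n$, and $\hat\theta_j=0$ for $j>n$. This estimator satisfies (2) with $\theta=0$. The left side of (3) vanishes at every index $j\ne n$, for every bounded function of $X_1,\dots,X_j$. At index $n$ it equals $\mathbb E[gD]\ge0$. So (3) holds as well.

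Yet (8) with $M=n+1$ gives $\mathbb E[\hat\theta_N\mathbb 1(C)]=\mathbb E[q_nD]<0$. The decreasing case follows by projecting $-q_n$. ∎

### A.2. Proof of Corollary 3

We treat increasing designs; the other case is the same with the monotonicities reversed. Take nondecreasing versions of the $q_n$, and put $\gamma_n(x)=\mathbb E q_n(x,X_2,\dots,X_n)$.

For $\hat\theta_n=\hat E_n\mathbb 1_A$ and $\theta=P(A)$, we have
$$\mathbb E[\hat\theta_n-\hat\theta_{n+1}\mid X_1,\dots,X_n]=\frac{\hat\theta_n-\theta}{n+1},\qquad \mathbb E[q_n(\hat\theta_n-\theta)]=\int_A\big(\gamma_n-\mathbb P(B_n)\big)\,dP .$$
By (8), the measure $A\mapsto\mathbb E[\hat E_N\mathbb 1_A\cdot\mathbb 1(B_M)]$ has the nondecreasing density
$$\rho_M=\gamma_M+\sum_{n<M}\frac{\gamma_n-\mathbb P(B_n)}{n+1}.$$
These measures increase to $\mathbb P(C)\bar P$, so $\rho_M$ increases with $M$ almost everywhere. Hence $\rho=(\limsup_M\rho_M)_+/\mathbb P(C)$ is a nondecreasing density of $\bar P$, finite almost everywhere.

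Now let $f$ and $J$ be as stated. If $P(J)\in\{0,1\}$, then $f$ is almost surely constant and there is nothing to prove. Otherwise $\lambda=\sup_{x\notin J}\rho(x)$ is finite, and $(f-Pf)(\rho-\lambda)\ge0$ almost everywhere. Thus $(f-Pf)\rho$ is bounded below by the integrable function $\lambda(f-Pf)$, whose integral is zero. It follows that $\mathbb E[\hat E_Nf\mid C]=\int f\rho\,dP$ exists and is at least $Pf$. ∎

### A.3. Proofs of Theorem 4 and Corollary 5

The plan is to lower the ranks until the expectations no longer depend on $n$, and then to verify (3) for the new ranks.

Assume for now that $f$ is bounded and that $f(X)$ is not almost surely constant. To compute expectations, write $X_i=Q(U_i)$ with $U_i$ independent and uniform on $(0,1)$. Let $\varphi=f\circ Q$, and let $\nu$ be its Stieltjes measure on $(0,1)$. This measure is finite and nonzero.

Put $Z_n(u)=\#\{i\le n:U_i\le u\}$ and $w(t)=\min(t_+,1)$. Since $U_{j:n}>u$ exactly when $Z_n(u)\le j-1$, we have almost surely
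$$L_{n,r}=\varphi(0+)+\int w\big(r-Z_n(u)\big)\,\nu(du).\tag{10}$$
In particular, $m_n(r):=\mathbb EL_{n,r}$ is continuous and strictly increasing on $[1,n]$. Interlacing of order statistics gives
$$L_{n+1,r}\le L_{n,r}\le L_{n+1,r+1}.\tag{11}$$

**Lemma 9.** *If $m_n(r)=m_{n+1}(s)$, then $\mathbb E[g(L_{n,r}-L_{n+1,s})]\ge0$ for every $g\in\mathcal G_n$.*

*Proof.* By (11) and strict monotonicity, $r\le s\le r+1$. Let
$$b_i(u)=\binom ni u^i(1-u)^{n-i},\qquad G_i(u)=\mathbb E[g\mid Z_n(u)=i].$$

We claim that $G_i(u)$ is nondecreasing in $u$ and nonincreasing in $i$. Take independent uniforms $V_1,\dots,V_n$ and an independent uniform permutation $\pi$. Given $Z_n(u)=i$, the vector $(U_l)_{l\le n}$ has the same law as the vector with entries $uV_l$ for $l\in\{\pi(1),\dots,\pi(i)\}$ and $u+(1-u)V_l$ otherwise. Each entry is nondecreasing in $u$ and nonincreasing in $i$, which proves the claim.

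Integrating out $U_{n+1}$ in (10) gives
$$\mathbb E[g(L_{n,r}-L_{n+1,s})]=\int\sum_{i=0}^n b_i\,d_i\,G_i\,d\nu,$$
where
$$d_i(u)=w(r-i)-u\,w(s-i-1)-(1-u)\,w(s-i).$$
Write $r=j+a$ with $j=\lfloor r\rfloor$. There are two cases.

*Case 1: $s=j+c$ with $a\le c\le1$.* The only terms that can be nonzero are
$$d_{j-1}=u(1-c)\ge0,\qquad d_j=a-(1-u)c .$$
We have $G_{j-1}\ge G_j$ and $u\,b_{j-1}=\frac{j}{n-j+1}(1-u)\,b_j$. Hence $\sum_ib_id_iG_i\ge b_j\,\ell\,G_j$, where
$$\ell(u)=a+(1-u)\Big[\frac{j(1-c)}{n-j+1}-c\Big].$$
This function is affine, with $\ell(1)=a\ge0$.

*Case 2: $s=j+1+c$ with $0<c\le a$.* Here $j\le n-1$, and the only terms that can be nonzero are
$$d_j=a-uc-(1-u),\qquad d_{j+1}=-(1-u)c\le0 .$$
We have $G_{j+1}\le G_j$ and $(1-u)\,b_{j+1}=\frac{n-j}{j+1}\,u\,b_j$. Hence again $\sum_ib_id_iG_i\ge b_j\,\ell\,G_j$, now with
$$\ell(u)=a-1+u\Big[1-c-\frac{c(n-j)}{j+1}\Big].$$
This function is affine, with $\ell(0)=a-1<0$.

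In both cases the inequality is an equality when $g\equiv1$. Therefore
$$\int b_j\,\ell\,d\nu=m_n(r)-m_{n+1}(s)=0 .$$
Since $b_j>0$ on $(0,1)$ and $\nu\ne0$, the function $\ell$ vanishes at some $u_0\in(0,1)$. Its value at the endpoint then shows that its slope is nonnegative. So $\ell(u)\big(G_j(u)-G_j(u_0)\big)\ge0$ for all $u$, and
$$\int b_j\,\ell\,G_j\,d\nu\ \ge\ G_j(u_0)\int b_j\,\ell\,d\nu=0.\qquad∎$$

**Proof of Theorem 4.** Let the design be increasing. Put $n_0=\min\mathcal N$, fix $M\ge n_0$, and set
$$\eta=\min\{m_n(r_n):n\in\mathcal N,\ n\le M\}.$$
For every integer $n\ge n_0$, let $s_n$ be the smallest $s\in[1,n]$ with $m_n(s)\ge\eta$. It exists because $m_n(n)\ge m_{n_0}(n_0)\ge\eta$. Define the centered estimator
$$\hat\theta_n=L_{n,s_n}-m_n(s_n).$$
For $n\in\mathcal N$ with $n\le M$, we have $s_n\le r_n$ and $m_n(s_n)\ge\eta$. Hence $L_{n,r_n}-\eta\ge\hat\theta_n$.

Harris's inequality gives (2) for $\hat\theta$, with $\theta=0$. To check (3), fix $n$ and $g\in\mathcal G_n$.

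Suppose first that $m_n(s_n)=\eta$. Then $m_{n+1}(1)\le m_n(1)\le\eta$, so $m_{n+1}(s_{n+1})=\eta$ by continuity. Lemma 9 gives (3).

Otherwise $s_n=1$ and $m_n(1)>\eta$. By (11), there is $s^*\in[1,2]$ with $m_{n+1}(s^*)=m_n(1)$, and then $1\le s_{n+1}\le s^*$. The map
$$s\mapsto\operatorname{Cov}(g,\,L_{n,1}-L_{n+1,s})$$
is affine on $[1,2]$. It is nonnegative at $s^*$ by Lemma 9. It is nonnegative at $1$ by Harris's inequality, because
$$\mathbb E[L_{n,1}-L_{n+1,1}\mid X_1,\dots,X_n]=\int\big(f(X_{1:n})-f(x)\big)_+\,P(dx)$$
is nondecreasing in $X_1,\dots,X_n$. So the map is nonnegative at $s_{n+1}$, which is (3).

Identity (8) now gives $\mathbb E[\hat\theta_N\mathbb 1(B_M)]\ge0$, and therefore
$$\mathbb E[L_{N,r_N}\mathbb 1(B_M)]\ \ge\ \mathbb P(B_M)\min_{n\in\mathcal N,\ n\le M}\mathbb EL_{n,r_n}.$$

This inequality is trivial when $f(X)$ is almost surely constant. For unbounded $f$, apply it to the truncation of $f$ to $[-c,c]$ and let $c\to\infty$. Only finitely many integrable terms occur, so dominated convergence applies.

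If the infimum in (4) is $-\infty$, there is nothing more to prove. Otherwise, replace the minimum by that infimum and let $M\to\infty$ as in Section A.1. This proves (4).

For (5), apply (4) to the rewards $-X_i$, the function $x\mapsto-f(-x)$ and the ranks $n+1-r_n$. ∎

**Proof of Corollary 5.** For (a), take $r_n=(n+1)/2$. By symmetry, the median has expectation $\mu$ at every $n$.

For (b), recall that $\mathbb EU_{j:n}=j/(n+1)$. When $Q$ is convex, Jensen's inequality gives $\mathbb EL_{n,r_n}\ge Q(r_n/(n+1))=Q(p)$. When $Q$ is concave, the inequality is reversed.

In each case, apply Theorem 4. ∎

### A.4. Proof of Proposition 6

Since $\tau<1/2$, the sequence $\lfloor\tau n\rfloor$ cannot increase twice in a row. So there is a large $n\ge n_0$ with
$$r:=\lfloor\tau n\rfloor=\lfloor\tau(n+1)\rfloor\ge1,\qquad n>2r+1.$$
Let $P$ put mass $p$ on each of $\pm1$ and mass $1-2p$ on $0$. The trimmed means $\hat\theta_m$ then have expectation zero. Stop at $n$ on the event $A$ that one of the first $n$ rewards equals $1$, and otherwise stop at $n+1$. This design is increasing.

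As $p\to0$, the probability that at least $r+2$ of the first $n+1$ rewards are nonzero is $O(p^{r+2})$. Outside that event, for $m\in\{n,n+1\}$, the variable $\mathbb 1_A\hat\theta_m$ is nonzero precisely when exactly $r+1$ of the first $m$ rewards equal $1$. In that case $A$ holds automatically, since $r+1\ge2$, and $\hat\theta_m=1/(m-2r)$.

By (9), the bias is
$$p^{r+1}\left[\frac{\binom n{r+1}}{n-2r}-\frac{\binom{n+1}{r+1}}{n+1-2r}\right]+O(p^{r+2}).$$
The bracket equals
$$-\binom n{r+1}\frac{r(n-2r-1)}{(n-r)(n-2r)(n+1-2r)}<0 .$$
So the bias is negative for small $p$. ∎

### A.5. Proof of Theorem 7

Except in the Pareto calculation, we translate so that $\mu=0$. Define
$$\psi(x,y)=x^2+y^2-4xy-2\sigma^2 ,$$
so that $\mathbb E\psi(X_1,X_2)=0$.

The sample variance is the average of $(X_i-X_j)^2/2$ over all pairs. Hence
$$\mathbb E[\hat\sigma^2_{n+1}\mid X_1,\dots,X_n]=\frac{n-1}{n+1}\,\hat\sigma^2_n+\frac1{n(n+1)}\sum_{i\le n}(X_i^2+\sigma^2).$$
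For every bounded $g$ on $\mathbb R^n$, it follows that
$$\mathbb E\big[g(\hat\sigma_n^2-\hat\sigma_{n+1}^2)\big]=\frac1{2(n+1)}\binom n2^{-1}\sum_{i<j\le n}\mathbb E\big[g\,\psi(X_i,X_j)\big].\tag{12}$$
Direct expansion gives $\mathbb E[\psi(X_1,X_2)\mid X_1>y,\,X_2>y]=2\Delta(y)$. Therefore
$$\mathbb E\big[\mathbb 1(X_{1:n}>y)(\hat\sigma_n^2-\hat\sigma_{n+1}^2)\big]=\frac{\mathbb P(X>y)^n\,\Delta(y)}{n+1}.\tag{13}$$

**Part (a).** Since $\hat\sigma_n^2\to\sigma^2$ in $L^1$, Theorem 2 shows that the sign rule is equivalent to (3). By (13), condition (3) implies (6).

Conversely, assume (6). In each term of (12), integrate out the other coordinates and symmetrize in the two that remain. It then suffices to show that $\mathbb E[g\psi]\ge0$ for every symmetric $g\in\mathcal G_2$.

As a polynomial in $x$, the function $\psi(x,y)$ has roots $2y\pm\sqrt{3y^2+2\sigma^2}$. The smaller root lies below $y$. The larger root $z(y)$ lies above $y$ and is increasing in $y$, since $z'\ge2-\sqrt3$. So for $x\ge y$, the sign of $\psi(x,y)$ is the sign of $x-z(y)$.

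Put $\gamma(y)=g(z(y),y)$, which is bounded and nondecreasing. Monotonicity of $g$ in its first argument gives $(g(x,y)-\gamma(y))\psi(x,y)\ge0$ for $x\ge y$. By symmetry,
$$g(x,y)\,\psi(x,y)\ \ge\ \gamma(x\wedge y)\,\psi(x,y)\qquad\text{for all }x,y .$$

By (6), $\mathbb E[\psi\,\mathbb 1(X_1\wedge X_2>y)]\ge0$ for every $y$. Taking limits from the left gives the same for $\mathbb 1(X_1\wedge X_2\ge y)$. Each set $\{\gamma>t\}$ is empty, all of $\mathbb R$, or a half-line of one of these two kinds. Integrating over $t$ and using $\mathbb E\psi=0$, we obtain $\mathbb E[\gamma(X_1\wedge X_2)\psi]\ge0$. Hence $\mathbb E[g\psi]\ge0$.

**Part (b).** Let $a=1+\sqrt2$, so that $a(a-2)=1$ and $a-1=\sqrt2$. Suppose that (6) holds and that $m:=\mathbb EX_+^a$ is finite.

Put $I_j(y)=\mathbb E[X^j\mathbb 1(X>y)]$ for $j=0,1,2$. Condition (6) reads
$$I_0I_2\ge2I_1^2+\sigma^2I_0^2 .$$
For $y>0$ with $I_0(y)>0$, the arithmetic–geometric mean inequality gives
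$$\frac{I_2(y)}{ay}+ay\,I_0(y)\ \ge\ 2\sqrt{I_0(y)I_2(y)}\ >\ 2\sqrt2\,I_1(y).$$
These $y$ form a nonempty interval, because $X$ is centered and nondegenerate. For all other $y>0$, the three functions $I_j$ vanish.

Multiply by $y^{a-2}$ and integrate over $(0,\infty)$. By Tonelli's theorem, $\int_0^\infty y^{a-1-j}I_j(y)\,dy=m/(a-j)$. We obtain
$$\frac m{a(a-2)}+m>\frac{2\sqrt2\,m}{a-1},$$
that is, $2m>2m$. This contradiction shows that $m=\infty$.

Now let $\mathbb P(X>x)=x^{-\alpha}$ for $x\ge1$. Then $\Delta(y)=0$ for $y\le1$. For $y>1$, the law of $X$ given $X>y$ is the law of $yX$, so
$$\Delta(y)=(y-1)\big[(y+1)\sigma^2-(y-1)\mu^2\big].$$
This is nonnegative for all $y>1$ exactly when $\sigma^2\ge\mu^2$. Since $\sigma^2/\mu^2=1/(\alpha(\alpha-2))$, the condition is $\alpha\le1+\sqrt2$.

Finally, suppose that $\mathbb E|X|^a<\infty$. Then (6) fails for both $X$ and $-X$. By (9) and (13), there is a $y$ such that stopping at $n$ on $\{X_{1:n}>y\}$, and at $n+1$ otherwise, gives a negative bias.

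Applying (13) to $-X$ gives a $y'$ with
$$\mathbb E[\mathbb 1(X_{n:n}<y')(\hat\sigma_n^2-\hat\sigma^2_{n+1})]<0.$$
The difference $\hat\sigma_n^2-\hat\sigma_{n+1}^2$ has mean zero. So stopping at $n$ on the complementary upper set $\{X_{n:n}\ge y'\}$ gives a positive bias.

**Part (c).** Suppose that $X\ge-\sigma$ almost surely. Then $f(x)=x^2$ satisfies the hypothesis of Corollary 3 with $J=(\sigma,\infty)$. Since $\hat E_Nf=\hat v_N+\hat\mu_N^2$, we obtain (7) and its reverse.

Conversely, suppose that $A=(-\infty,-\sigma)$ has positive probability. Let $P'=(1-\delta)P+\delta P(\cdot\mid A)$. Its variance is
$$\sigma^2+\delta\big(\mathbb E[X^2\mid X\in A]-\sigma^2\big)-\delta^2\big(\mathbb E[X\mid X\in A]\big)^2 ,$$
which exceeds $\sigma^2$ for small $\delta>0$.

The density $dP'/dP$ is bounded and nonincreasing. Let $h$ be this density divided by its maximum. Take $N=n$ and
$$C=\Big\{W_0\le\prod_{i\le n}h(X_i)\Big\},$$
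where $W_0$ is an external uniform variable. This design is decreasing, and given $C$ the observed rewards are i.i.d. from $P'$. Therefore
$$\mathbb E[\hat v_n\mid C]=(1-1/n)\operatorname{Var}(P')>\sigma^2$$
for large $n$. ∎
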